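\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\numberwithin{equation}{section}

\title{Necessary and Sufficient Conditions for the Entropic Conditional Central Limit Theorem for I.I.D.\ Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, where $X$ is real and $\Var(X|Y)$ is almost surely positive and finite, but need not be integrable. We determine exactly when the law of $X_1+\dots+X_n$ given $Y_1,\dots,Y_n$ approaches, in KL-divergence, the Gaussian law with the same mean and variance. We treat convergence in mean, in probability and almost surely, and do the same for total variation. Apart from a regularity condition at a single $n$, each criterion concerns one summand observed in strong Gaussian noise. The summands need not be asymptotically negligible. The main tool is a reverse Pinsker inequality for sums, based on the $L^1$ norm.
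\end{abstract}

\section{Introduction}

Pinsker's inequality bounds the $L^1$ distance between two densities by their KL-divergence. Let $\gamma_t=\mathcal N(0,t)$, and let $\|\cdot\|$ be the total variation norm, which is the $L^1$ norm for measures with densities. For a centered law $\mu$ on $\R$ with variance $v(\mu)<\infty$, put
\[
\delta(\mu):=\tfrac12\|\mu-\gamma_{v(\mu)}\|,\qquad D(\mu):=\KL(\mu\|\gamma_{v(\mu)}).
\]
Other laws are centered first. The inequality then reads $2\delta(\mu)^2\le D(\mu)$.

A bound in the other direction needs more information about $\mu$. Bobkov and Marsiglietti (2019) \cite{BM} gave one in terms of the $L^2$ distance. Yao and Liu (2024) \cite{YL} gave bounds in terms of the $L^1$, $L^2$ and $L^\infty$ distances, and applied them to the conditional central limit theorem (CCLT). Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, let $S_n=(X_1+\dots+X_n)/\sqrt n$ and $\mathbf Y_n=(Y_1,\dots,Y_n)$. The object of study is the random variable
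\[
D_n:=D(S_n|\mathbf Y_n),
\]
the value of $D$ at the conditional law of $S_n$.

Ma, Yao, Yuan and Zhang \cite{MYYZ} proved $\E D_n\to0$ under assumptions that include finite variance and finite expected conditional Fisher information $\E J(X|Y)$. Yao and Liu obtained a rate.

\begin{lemma}[\cite{YL}]
Suppose that the conditional densities are absolutely continuous, and that $\E|X|^k<\infty$ and $\E J^u(X|Y)<\infty$ for some $k,u>0$ with $\alpha:=6/k+3/u<1$. Then $\E D_n=O(n^{-\frac{1-\alpha}{4+\alpha}+\eps})$ for every $\eps>0$.
\end{lemma}

The weakest assumptions for convergence that we know of are due to Ye, Yao, Yuan and Wang (2026), who extended Barron's theorem \cite{Barron}. Here $h$ is the differential entropy.

\begin{lemma}[\cite{YYYW}]\label{Ye}
Suppose that the conditional laws have densities and $\sigma^2:=\E\Var(X|Y)<\infty$. Then $\E h(S_n|\mathbf Y_n)\to\frac12\ln(2\pi e\sigma^2)$ if and only if $\E h(S_n|\mathbf Y_n)>-\infty$ for some $n$. In that case $\E D_n\to0$.
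\end{lemma}

All these results require $V:=\Var(X|Y)$ to be integrable. But $D_n$ compares each conditional law with a Gaussian law of \emph{its own} variance, so it makes sense as soon as $0<V<\infty$ almost surely. For instance, $D_n\equiv0$ if $X$ is a Cauchy variable written as a Gaussian scale mixture and $Y$ is the scale. This raises a question which does not occur without conditioning, and which we have not found in the literature:
\begin{center}
\emph{For exactly which pairs $(X,Y)$ does $D_n$ tend to zero?}
\end{center}
When $\E V=\infty$, the conditional variance of the sum may have no deterministic order of growth, and one summand may carry most of it. The Lyapunov ratios used in \cite{YL} then need not tend to zero.

We answer the question assuming only $0<V<\infty$ a.s. Let $G$ be an independent standard Gaussian variable. We show that $\E D_n\to0$ if and only if $\E D_n<\infty$ for some $n$ and
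\begin{equation}\label{intro}
\E\,\delta(X+\sqrt t\,G\,|\,Y)+\E D(X+\sqrt t\,G\,|\,Y)=o\big(\E\min\{1,V/t\}\big),\qquad t\to\infty .
\end{equation}
Neither term on the left can be dropped, in spite of Pinsker's inequality.

The paper is organized as follows. In Section \ref{s2} we bound the change in $D$ caused by replacing one summand with a Gaussian variable (Theorem \ref{replace}), and deduce a bound for many summands (Theorem \ref{many}). In Section \ref{s3} we characterize the CCLT in the $L^1$ norm (Theorem \ref{mainL1}) and then in KL-divergence (Theorem \ref{mainKL}, the main result). Almost sure convergence is decided by a series test. Corollaries \ref{cor1}--\ref{cor3} make the criteria explicit for integrable $V$, for scale mixtures, and for tails of index $\alpha\in(0,1)$. Appendix \ref{appA} proves two auxiliary lemmas, and Appendix \ref{appB} shows that both terms in \eqref{intro} are needed.

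\section{Bounds for the KL-divergence of a Sum}\label{s2}

All laws in this section have finite second moments, and $\mu,\nu,\mu_i$ are centered. We write $\phi$ for the density of $\gamma_1$, $\gamma_0$ for the point mass at $0$, and $C$ for constants that may change from line to line. For $\rho\in\{\delta,D\}$ and $t>0$, put
\[
\rho(\mu;t):=\rho(\mu*\gamma_t).
\]
We set $h=-\infty$ for laws without a density, and use the following standard facts (see \cite{CT}, and \cite{KM} for the submodularity inequality in (E3)).
\begin{itemize}
\item[(E1)] If $v(\mu)>0$, then $0\le D(\mu)=\frac12\ln(2\pi e\,v(\mu))-h(\mu)\le\KL(\mu\|\gamma_t)$ for all $t>0$. A law with density $p$ has entropy at least $-\ln\|p\|_\infty$.
\item[(E2)] The entropy of $(1-\theta)\lambda+\theta\lambda'$ lies between $(1-\theta)h(\lambda)+\theta h(\lambda')$ and the same quantity plus $H(\theta):=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.
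\item[(E3)] $h(\lambda*\lambda')\ge h(\lambda)$. If $h(\lambda)>-\infty$, then $h(\lambda*\lambda'*\lambda'')-h(\lambda*\lambda'')\le h(\lambda*\lambda')-h(\lambda)$.
\item[(E4)] $D(\mu*\nu)\le\max\{D(\mu),D(\nu)\}$, by the entropy power inequality.
\end{itemize}
Both $\delta(\mu;t)$ and $D(\mu;t)$ are nonincreasing in $t$, and (E1) and (E3) give
\begin{equation}\label{trivial}
D(\mu;t)\le\tfrac12\ln(1+v(\mu)/t).
\end{equation}

\subsection{The General Case}

Let $\omega(x):=4x\ln(e/x)$, with $\omega(0)=0$. On $[0,1]$ this function is increasing and concave, and $x\le\omega(x)\le\min\{4,5\sqrt x\}$.

\begin{theorem}\label{replace}
Let $v=v(\nu)>0$ and $\delta=\delta(\nu)$. For every $\mu$,
\begin{align}
D(\mu;v)&\le D(\mu*\nu)+\omega(\delta),\label{R1}\\
D(\mu*\nu)&\le D(\mu;v)+D(\nu)+\omega(\delta).\label{R2}
\end{align}
If $v(\mu)\ge v$ and $D(\mu)<\infty$, then also
\begin{equation}\label{R3}
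D(\mu*\nu)\le D(\mu;v)+\delta\, D(\mu)+\omega(\delta).
\end{equation}
If $\nu$ has a bounded density $p$, then
\begin{equation}\label{R4}
D(\nu)\le\delta\ln\big(\sqrt{2\pi v}\,\|p\|_\infty\big)+\omega(\delta).
\end{equation}
\end{theorem}

\pf We may assume $v=1$ and $\delta>0$. Let $\delta\nu_\pm$ be the positive and negative parts of $\nu-\gamma_1$. Then
\[
\nu=(1-\delta)\nu_0+\delta\nu_+,\qquad\gamma_1=(1-\delta)\nu_0+\delta\nu_-
\]
with probability measures $\nu_0,\nu_\pm$; the terms with $\nu_0$ are absent if $\delta=1$. The laws $\nu_0$ and $\nu_-$ have bounded densities, so $h(\mu*\nu_0)$ and $h(\mu*\nu_-)$ are finite. Put
\[
\Gamma(\mu):=h(\mu*\nu_-)-h(\mu*\nu_+)\in(-\infty,\infty].
\]
Since $D(\mu*\nu)-D(\mu;1)=h(\mu*\gamma_1)-h(\mu*\nu)$, (E2) gives
\begin{equation}\label{Gamma}
\delta\,\Gamma(\mu)-H(\delta)\le D(\mu*\nu)-D(\mu;1)\le\delta\,\Gamma(\mu)+H(\delta).
\end{equation}
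The second moments of $\nu_\pm$ are at most $1/\delta$, and the density of $\nu_-$ is at most $\phi/\delta$. By (E1),
\[
h(\nu_+*\nu_-)-h(\nu_-)\le L:=\tfrac12\ln(2e/\delta^3).
\]
As $H(\delta)\le\delta\ln(e/\delta)$, we have $\delta L+2H(\delta)\le\omega(\delta)$. Each claim now follows from \eqref{Gamma} and a bound for $\Gamma$.

For \eqref{R1}, (E3) gives $-\Gamma(\mu)\le h(\mu*\nu_+*\nu_-)-h(\mu*\nu_-)\le L$.

For \eqref{R2}, assume $D(\nu)<\infty$. Taking $\mu=\gamma_0$ in \eqref{Gamma} gives $\delta\,\Gamma(\gamma_0)\le D(\nu)+H(\delta)$. In particular $h(\nu_+)$ is finite, and (E3) gives
\[
\Gamma(\mu)\le h(\nu_+*\nu_-)-h(\nu_+)\le L+\Gamma(\gamma_0).
\]

For \eqref{R3}, we have $\Gamma(\mu)\le\frac12\ln\big(2\pi e(v(\mu)+1/\delta)\big)-h(\mu)\le D(\mu)+L$.

For \eqref{R4}, the density of $\nu_+$ is at most $p/\delta$, so $\Gamma(\gamma_0)\le\ln(\sqrt{2\pi}\|p\|_\infty)+L$.
\e

\begin{remark}
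With $\frac12\ln2$ in place of $\omega(\delta)$, inequality \eqref{R1} is due to Zamir and Erez \cite{ZE}. Bounds of the type \eqref{R4} are known \cite{GGA}. The essential point for us is the small factor $\delta$ in \eqref{R3}. Together with \eqref{R4}, it gives the reverse Pinsker inequality $D(\nu*\nu)\le\delta D(\nu)+3\omega(\delta)$, with no assumption on $L^2$ norms or higher moments.
\end{remark}

We also need the corresponding estimates for $\delta$. The first three belong to the classical method of convolutions \cite{Zol}.

\begin{lemma}
For laws of positive variance and $t>0$,
\begin{align}
\delta(\mu*\nu)&\le2\delta(\mu)\delta(\nu)+\delta(\mu;v(\nu))+\delta(\nu;v(\mu)),\label{T1}\\
|\delta(\mu*\nu)-\delta(\mu;v(\nu))|&\le\delta(\nu),\label{T2}\\
\delta(\mu_1*\dots*\mu_k;t)&\le\textstyle\sum_i\delta(\mu_i;t),\label{T3}\\
\delta(\mu;t)&\le\sqrt{\delta(\mu)}\,\min\{1,v(\mu)/t\}.\label{T4}
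\end{align}
Moreover, if $\delta(\mu_i)\le\eps\le1/400$ for all $i$, then
\begin{equation}\label{T5}
\delta(\mu_1*\dots*\mu_k)\le5\sqrt\eps .
\end{equation}
\end{lemma}

\pf Put $\sigma=\mu-\gamma_{v(\mu)}$ and $\sigma'=\nu-\gamma_{v(\nu)}$. Then \eqref{T1} and \eqref{T2} follow from
\[
\mu*\nu-\gamma_{v(\mu)+v(\nu)}=\sigma*\sigma'+\sigma*\gamma_{v(\nu)}+\sigma'*\gamma_{v(\mu)}=\mu*\sigma'+\sigma*\gamma_{v(\nu)}.
\]
Replacing the $\mu_i$ by Gaussian laws one at a time gives \eqref{T3}.

For \eqref{T4}, take $t=1$. The moments of $\sigma$ of orders $0,1,2$ vanish, $\sigma^-\le\gamma_{v(\mu)}$, and $\|\phi''\|_1\le1$. By Taylor's formula in $L^1$ and the Cauchy--Schwarz inequality,
\[
2\delta(\mu;1)\le\tfrac12\int x^2\,d|\sigma|=\int x^2\,d\sigma^-\le v(\mu)\sqrt{3\delta(\mu)}.
\]
Also $\delta(\mu;1)\le\delta(\mu)\le\sqrt{\delta(\mu)}$.

We prove \eqref{T5} by induction on $k$, with total variance $1$. If some $v(\mu_i)\ge1/3$, then \eqref{T2}--\eqref{T4} give the bound $\eps+2\sqrt\eps$. Otherwise split the factors into two groups with variances $B,1-B\in[1/3,2/3]$. By \eqref{T1}, \eqref{T3}, \eqref{T4} and the induction hypothesis, the left side of \eqref{T5} is at most
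\[
50\eps+\sqrt\eps\Big(\frac B{1-B}+\frac{1-B}B\Big)\le50\eps+\tfrac52\sqrt\eps\le5\sqrt\eps.
\]
\e

\subsection{A Special Case: Sums with Gaussian Noise}

The next theorem is the counterpart of \eqref{T3} for KL-divergence.

\begin{theorem}\label{many}
For laws $\mu_1,\dots,\mu_k$ with variances $v_i>0$, and $t>0$,
\begin{equation}\label{manyeq}
D(\mu_1*\dots*\mu_k;t)\le\sum_iD(\mu_i;t)+11\Big(1+\sum_i\min\{1,v_i/t\}\Big)^{1/2}\Big(\sum_i\delta(\mu_i;t)\Big)^{1/2}.
\end{equation}
\end{theorem}

\pf Let each index with $v_i>t$ form a group by itself. Collect the other indices into groups of total variance in $(t,2t]$, with at most one leftover group of variance at most $t$. The number of groups is $r\le1+\sum_i\min\{1,v_i/t\}$. Let $\lambda_1,\dots,\lambda_r$ be the convolutions over the groups.

Apply \eqref{R2} with $\nu=\lambda_j*\gamma_t$ and $\mu=\lambda_1*\dots*\lambda_{j-1}$. Since $v(\nu)\ge t$,
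\[
D(\lambda_1*\dots*\lambda_j;t)\le D(\lambda_1*\dots*\lambda_{j-1};t)+D(\lambda_j;t)+5\sqrt{\delta(\lambda_j;t)}.
\]
For a group of the second kind, $\nu$ has variance at most $3t$ and density at most $(2\pi t)^{-1/2}$. Hence $D(\lambda_j;t)\le6\sqrt{\delta(\lambda_j;t)}$ by \eqref{R4}. Now sum over $j$, and use the Cauchy--Schwarz inequality and \eqref{T3}.
\e

To treat summands that are small compared with the noise, define
\[
\ell(\mu;t):=\int\min\Big\{\frac{x^2}t,\frac{|x|^3}{t^{3/2}}\Big\}d\mu,\qquad
q(\mu;t):=\int\Big(\cos\frac x{\sqrt t}-1+\frac{x^2}{2t}\Big)d\mu .
\]
Since $\min\{x^2,x^4\}\le C(\cos x-1+x^2/2)$, splitting the first integral at $|x|=\sqrt{\eta t}$ gives
\begin{equation}\label{lq}
\ell(\mu;t)\le\sqrt\eta\,v(\mu)/t+C\eta^{-1/2}q(\mu;t),\qquad0<\eta<1.
\end{equation}
The next two lemmas are quantitative forms of known facts, and are proved in Appendix \ref{appA}. For $D(\mu;t)=o(1/t)$ see \cite{GSV}. The second lemma follows Feller's proof that the Lindeberg condition is necessary \cite{Feller}.

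\begin{lemma}\label{small}
If $v(\mu)\le t/2$, then $\delta(\mu;t)+D(\mu;t)\le C[\ell(\mu;t)+(v(\mu)/t)^{3/2}]$ with an absolute constant $C$. For every $\mu$, the function $t[\delta(\mu;t)+D(\mu;t)]$ is bounded by $2v(\mu)$ and tends to $0$ as $t\to\infty$.
\end{lemma}

\begin{lemma}\label{feller}
If $B:=\sum_iv(\mu_i)\le t$, then $\sum_iq(\mu_i;t)\le4\delta(\mu_1*\dots*\mu_k)+(B/t)^2$.
\end{lemma}

\section{Conditional Central Limit Theorem}\label{s3}

For i.i.d.\ summands of finite variance, Prokhorov (1952) \cite{Prok} characterized convergence in total variation, and Barron (1986) \cite{Barron} characterized convergence in KL-divergence. Given $\mathbf Y_n$, our summands are independent, but they need not be identically distributed or asymptotically negligible. Weak convergence of such sums is the subject of the non-classical theory of Zolotarev and Rotar' (see \cite{Zol}). For the stronger distances we must also exclude irregularities of the law at all finer scales. We do this by induction on the scale, using the product terms in \eqref{T1} and \eqref{R3}.

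Throughout this section $X$ is real, $Y$ is an arbitrary random element, and
\[
0<V=\Var(X|Y)<\infty\quad\text{a.s.}
\]
Let $\mu_y$ be the centered conditional law of $X$ given $Y=y$, and $V_i=v(\mu_{Y_i})$. For a finite set $I$ of indices, let $\mu_I$ be the convolution of the $\mu_{Y_i}$, $i\in I$, and $B_I=\sum_{i\in I}V_i$. With $[n]=\{1,\dots,n\}$, put
\[
B_n:=B_{[n]},\qquad\delta_n:=\delta(\mu_{[n]}),\qquad\tau_n:=\E\delta_n .
\]
By affine invariance, $D_n=D(\mu_{[n]})$. Define
\[
m(t):=\E\min\{V,t\},\qquad\psi(t):=m(t)/t,\qquad\psi(0):=1.
\]
The function $\psi$ is continuous and decreases to $0$, strictly where $\psi<1$. Hence, for $n\ge2$, there is a unique $b_n$ with
\[
\psi(b_n)=1/n.
\]
Since $m$ is nondecreasing, $1/\psi$ is subadditive, and $\psi(\eta t)\le\psi(t)/\eta$ for $0<\eta\le1$.

\begin{definition}
For $\rho\in\{\delta,D,D\wedge1\}$, put $g_\rho(t):=\E\rho(\mu_Y;t)$. We consider the conditions
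\begin{align*}
(M_\rho)&\qquad g_\rho(t)=o(\psi(t))\quad\text{as }t\to\infty;\\
(S_\rho)&\qquad\sum_{n\ge2}\P\big(\rho(\mu_Y;b_n)>\eps\big)<\infty\quad\text{for every }\eps>0.
\end{align*}
\end{definition}

\subsection{Conditions on One Summand}

Although $B_n$ may have no deterministic scale, the mean of $\psi(B_n)$ is always $O(1/n)$.

\begin{lemma}\label{scale}
We have $\P(B_n\ge t)\le n\psi(t)$ and $\E\psi(B_n)\le6/n$. If $f:(0,\infty)\to[0,\infty]$ is nonincreasing, $f=o(\psi)$ at infinity, and $\E f(B_{n_0})<\infty$ for some $n_0$, then $n\E f(B_n)\to0$.
\end{lemma}

\pf The first bound is Markov's inequality for $\sum_{i\le n}\min\{1,V_i/t\}$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$,
\[
\P(B_n\le t)\le e\,(\E e^{-V/t})^n\le e^{1-n\psi(t)/2}.
\]
Thus $\P(\psi(B_n)>u)\le e^{1-nu/2}$, and integrating in $u$ gives the second bound. If $f\le\eps\psi$ on $[t_0,\infty)$, then
\[
n\E f(B_n)\le6\eps+n\,\E f(B_{n_0})\,\P(B_n-B_{n_0}\le t_0),
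\]
and the last probability decays exponentially.
\e

We first show that the conditions are necessary.

\begin{lemma}\label{nec}
Let $\rho\in\{\delta,D,D\wedge1\}$. If $\E\rho(\mu_{[n]})\to0$, then $(M_\rho)$ holds. If $\rho(\mu_{[n]})\to0$ a.s., then $(S_\rho)$ holds.
\end{lemma}

\pf By \eqref{R1} or \eqref{T2}, for $n\ge2$ and $i\le n$,
\begin{equation}\label{loo}
\rho(\mu_{Y_i};B_n-V_i)\le\rho(\mu_{[n]})+\omega\big(\delta(\mu_{[n]\setminus\{i\}})\big).
\end{equation}

Suppose $\E\rho(\mu_{[n]})\to0$. Then $\tau_n\to0$ by Pinsker's inequality. Fix $\eta\in(0,1/2)$. For large $t$ let $n=\lfloor\eta/(2\psi(t))\rfloor$, so that $n\to\infty$, $n\psi(t)\ge\eta/4$ and $n\psi(\eta t)\le1/2$. The event $E_i=\{B_n-V_i<\eta t\}$ is independent of $Y_i$, and $\P(E_i)\ge1/2$ by Lemma \ref{scale}.

The events $E_i\cap\{V_i>\eta t\}$, $i\le n$, are disjoint. Integrate \eqref{loo} over them and sum. Using monotonicity in $t$, Jensen's inequality and $n\P(V>\eta t)\le1$, we get
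\[
\frac n2\,\E[\rho(\mu_Y;t);V>\eta t]\le\E\rho(\mu_{[n]})+\omega(\tau_{n-1})\to0.
\]
So the event $\{V>\eta t\}$ contributes $o(\psi(t))$ to $g_\rho(t)$.

On $E_i\cap\{V_i\le\eta t\}$ we have $B_n\le2\eta t$. Therefore Lemma \ref{feller} gives
\[
\frac n2\,\E[q(\mu_Y;t);V\le\eta t]\le\E\Big[\sum_{i\le n}q(\mu_{Y_i};t);B_n\le2\eta t\Big]\le4\tau_n+4\eta^2 .
\]
On $\{V\le\eta t\}$, Lemma \ref{small} and \eqref{lq} give $\rho(\mu_Y;t)\le C\sqrt\eta\,V/t+C\eta^{-1/2}q(\mu_Y;t)$. Altogether $\limsup_tg_\rho(t)/\psi(t)\le C\sqrt\eta$ with an absolute constant $C$. Letting $\eta\to0$ proves $(M_\rho)$.

Now suppose $\rho(\mu_{[n]})\to0$ a.s. By \eqref{loo}, $\rho(\mu_{Y_{n+1}};B_n)\to0$ a.s. Fix $\eps>0$ and put $f(t)=\P(\rho(\mu_Y;t)>\eps)$, a nonincreasing function. L\'evy's conditional Borel--Cantelli lemma shows that $\Sigma:=\sum_{n\ge1}f(B_n)$ is finite a.s. Choose $a$ with $\P(\Sigma>a)\le1/2$.

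At the first time $N$ when the partial sum of this series exceeds $x\ge0$, that sum is at most $x+1$. The rest of the series is at most $\sum_{j\ge1}f(B_{N+j}-B_N)$, which on $\{N<\infty\}$ is an independent copy of $\Sigma$. Hence $\P(\Sigma>x+1+a)\le\frac12\P(\Sigma>x)$, and so $\E\Sigma<\infty$. Since $\P(B_n<b_{2n})\ge1/2$, we obtain $\sum_nf(b_{2n})<\infty$. By monotonicity this gives $(S_\rho)$.
\e

For almost sure convergence we use Erickson's strong law \cite{Erickson}, combined with Spitzer's criterion \cite{Spitzer} for a random walk to drift to $-\infty$.

\begin{lemma}[\cite{Erickson,Spitzer}]\label{ES}
Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ with $\E Z^-=\infty$, and let $m_-(x)=\E\min\{Z^-,x\}$. If $\E[Z/m_-(Z);Z>0]<\infty$, then $Z_1+\dots+Z_N\to-\infty$ a.s., and
\[
\sum_{N\ge1}N^{-1}\P(Z_1+\dots+Z_N>0)<\infty.
\]
\end{lemma}

Call nonnegative random variables $W_n$ \emph{summably small} if $\sum_k\P(W_{2^k}>\eps)<\infty$ for every $\eps>0$. This property is preserved by finite sums, and it implies $W_{2^k}\to0$ a.s. Put
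\[
F_n^\rho:=\max_{K\subset[8n]\setminus[n]}\rho(\mu_K;B_n).
\]

\begin{lemma}\label{as}
If $\E V<\infty$, then all the conditions $(M_\rho)$ and $(S_\rho)$ hold. In general, if $\rho\in\{\delta,D\}$ and $(S_\rho)$ holds, then $(M_\delta)$ holds and $F_n^\rho$ is summably small.
\end{lemma}

\pf \emph{Case $\E V<\infty$.} Lemma \ref{small} and dominated convergence give $tg_\rho(t)\to0$, hence $(M_\rho)$. Condition $(S_\rho)$ follows from $\rho(\mu_Y;b_n)\le2V/b_n$ and $b_n=nm(b_n)\ge nm(b_2)$.

Given $\theta>0$, Lemma \ref{small} lets us choose $M$ so that
\[
\zeta_i:=\sup_{t\ge M}t[\delta(\mu_{Y_i};t)+D(\mu_{Y_i};t)]
\]
has mean less than $\theta\,\E V$. For integrable i.i.d.\ variables, the distance between the average of $n$ terms and the mean is summably small. This follows from the strong law and the second Borel--Cantelli lemma, applied to the disjoint blocks $(2^k,2^{k+1}]$. So, outside events whose probabilities are summable along $n=2^k$,
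\[
B_n\ge\max\{M,n\E V/2\},\qquad B_{8n}\le16n\E V,\qquad\sum_{i\le8n}\zeta_i\le8n\theta\,\E V.
\]
Then $F_n^\delta\le16\theta$ by \eqref{T3}, and $F_n^D\le16\theta+11\sqrt{33\cdot16\theta}$ by \eqref{manyeq}. As $\theta$ is arbitrary, both are summably small.

\emph{Case $\E V=\infty$.} Fix $0<\eps\le1/400$ and let
\[
T:=1+\inf\{t>0:\rho(\mu_Y;t)\le\eps\}.
\]
Then $T<\infty$ and $\rho(\mu_Y;T)\le\eps$. Define $T_i$ from $Y_i$ in the same way. If $1/\psi(T-1)>n$, then $\rho(\mu_Y;b_n)>\eps$. Hence $(S_\rho)$ and the subadditivity of $1/\psi$ give $\E[T/m(T)]<\infty$. Since $\min\{T,t\}/m(t)\le T/m(T)$ and $m(t)\to\infty$, dominated convergence yields
\begin{equation}\label{Tsmall}
\E\min\{1,T/t\}=o(\psi(t)).
\end{equation}
For either choice of $\rho$ we have $\delta(\mu_Y*\gamma_T)\le\sqrt\eps$. Applying \eqref{T4} to this law gives, for $t\ge2T$,
\[
\delta(\mu_Y;t)\le2\eps^{1/4}\min\{1,V/t\}+2\min\{1,T/t\}.
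\]
This bound is trivial for $t<2T$. Thus $\limsup_t g_\delta(t)/\psi(t)\le2\eps^{1/4}$, and $(M_\delta)$ follows.

If $\sum_{n<i\le8n}T_i\le B_n$, there is enough noise to give each summand its own share $\gamma_{T_i}$. Then (E4) or \eqref{T5} yields $F_n^\rho\le5\sqrt\eps$. It remains to show that
\[
p_n:=\P\Big(\sum_{n<i\le8n}T_i>B_n\Big)
\]
is summable along $n=2^k$.

Let $Z=T^*-V'$, where $T^*$ is a sum of $14$ independent copies of $T$, and $V'$ is an independent copy of $V$. If $\P(T^*\le M)\ge1/2$, then $m_-(x)\ge\frac12(m(x)-M)$. So $\E Z^-=\infty$, and the nondecreasing function $x/m_-(x)$ is at most $C+4/\psi(x)$. Since $Z\le T^*$ and $\E[1/\psi(T^*)]\le14\,\E[1/\psi(T)]<\infty$, Lemma \ref{ES} applies. For $n/2<N\le n$ we have $p_n\le\P(Z_1+\dots+Z_N>0)$, and the sum of $1/N$ over this range is at least $1/2$. Hence $\sum_kp_{2^k}<\infty$.
\e

\subsection{Local Limit Theorem in the $L^1$ Norm}

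\begin{theorem}\label{mainL1}
Assume $0<V<\infty$ a.s. Let $(N)$ be the condition that, for some $n$, the law $\mu_{[n]}$ has a nonzero absolutely continuous part with positive probability.
\begin{enumerate}
\item $\delta_n\to0$ in probability (equivalently, in mean) if and only if $(N)$ and $(M_\delta)$ hold.
\item $\delta_n\to0$ a.s.\ if and only if $(N)$ and $(S_\delta)$ hold. In this case $\delta_n$ is summably small.
\end{enumerate}
\end{theorem}

\pf If $(N)$ fails, then $\delta_n=1$ a.s.\ for all $n$. Together with Lemma \ref{nec}, this proves necessity.

Assume $(N)$ and $(M_\delta)$. For any law $\lambda$, put $\kappa(\lambda;s)=\frac12\|\lambda-\lambda*\gamma_s\|$. This quantity is convex in $\lambda$, and does not increase when $\lambda$ is convolved with another law. Since $\gamma_{B+s}\ge\sqrt{B/(B+s)}\,\gamma_B$, we have $\kappa(\gamma_B;s)\le\min\{1,s/B\}$. The triangle inequality gives
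\begin{equation}\label{remove}
\delta_n\le\kappa(\mu_{[n]};s)+\delta(\mu_{[n]};s)+\min\{1,s/B_n\}.
\end{equation}

\emph{Step 1: $\tau_n\to0$ if $\E V<\infty$.} We use the classical device of extracting a uniform component. The convolution of two bounded integrable functions is continuous. So the convolution of two nonsingular laws dominates $cu$, for some rational $c\in(0,1)$ and some uniform law $u$ on an interval with rational endpoints. By $(N)$ and countability, there are deterministic $r,c,u$ with $\P(\mu_{[r]}\ge cu)>0$.

Cut $[n]$ into blocks of length $r$, and split off the component $cu$ in every block where it is present. By convexity,
\[
\E\kappa(\mu_{[n]};s)\le\E\kappa(u^{*N};s),
\]
where $N$ is binomial with $\lfloor n/r\rfloor$ trials and a fixed positive success probability. For $N\ge1$ the density of $u^{*N}$ is log-concave, hence unimodal and bounded by $C/\sqrt N$. A shift by $x$ changes it by at most $2C|x|/\sqrt N$ in $L^1$. Thus $\kappa(u^{*N};s)\le\min\{1,C\sqrt{s/N}\}$.

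Take $s=\eta n$ in \eqref{remove}. By \eqref{T3}, the middle term has mean at most $ng_\delta(\eta n)\to0$. The law of large numbers gives $\limsup\tau_n\le C\sqrt\eta+\eta/\E V$, with $C$ independent of $\eta$. Let $\eta\to0$.

\emph{Step 2: $\tau_n\to0$ if $\E V=\infty$.} We first add noise to every summand. Choose $A$ with $g_\delta\le\psi/100$ on $[A,\infty)$, and put
\[
\tilde\tau_n:=\E\delta(\mu_{[n]};nA),\qquad w_n:=n\E g_\delta(A+B_n).
\]
Then $\tilde\tau_1\le0.01$. By Lemma \ref{scale}, $w_n\le0.06$ and $w_n\to0$. Apply \eqref{T1}--\eqref{T3} to two disjoint blocks of the laws $\mu_{Y_i}*\gamma_A$. By independence,
\[
\tilde\tau_{2n}\le2\tilde\tau_n^2+2w_n,\qquad\tilde\tau_N\le\tilde\tau_n+w_n\quad(n\le N\le2n).
\]
By induction $\tilde\tau_{2^k}\le1/4$ for all $k$. Hence $\tilde\tau_{2n}\le\frac12\tilde\tau_n+2w_n$ for $n=2^k$. So $\tilde\tau_{2^k}\to0$, and then $\tilde\tau_N\to0$.

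We now use the summands of bounded variance to remove the noise. For large $M$, the law of $(X,Y)$ conditioned on $\{V\le M\}$ still satisfies $(N)$. Let $I=\{i\le n:V_i\le M\}$. Given $I$, the pairs with $i\in I$ are i.i.d.\ with this law, and $|I|\to\infty$ a.s. By Step 1 and Lemma \ref{as}, $\E\delta(\mu_I)\to0$. Moreover, $B_I/n\to\E[V;V\le M]$ a.s., and
\[
\kappa(\mu_{[n]};s)\le\kappa(\mu_I;s)\le2\delta(\mu_I)+\min\{1,s/B_I\}.
\]
Taking $s=nA$ in \eqref{remove} gives $\limsup\tau_n\le2A/\E[V;V\le M]$. This tends to $0$ as $M\to\infty$, which proves part 1.

\emph{Step 3: almost sure convergence.} Assume $(N)$ and $(S_\delta)$. By Lemma \ref{as} and part 1, $F_n^\delta$ is summably small and $\tau_n\to0$. By \eqref{T1},
\[
\delta_{2n}\le2\delta_n\delta_n'+W_n,
\]
where $\delta_n'$ is an independent copy of $\delta_n$. Here $W_n\le2$ is a sum of two variables, each stochastically dominated by $F_n^\delta$, so it is summably small.

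Fix $0<\eps\le1/8$ and put $a_k=\E(\delta_{2^k}-\eps)^+$. Using $\delta_n\le\eps+(\delta_n-\eps)^+$ and $2\eps^2\le\eps/2$, we obtain
\[
a_{k+1}\le(2a_k+4\eps)a_k+2\P(W_{2^k}>\eps/2).
\]
Since $a_k\to0$, the factor $2a_k+4\eps$ is eventually at most $3/4$. Hence $\sum_ka_k<\infty$, and $\delta_n$ is summably small by Markov's inequality. Finally, \eqref{T2} gives $\max_{n\le N\le2n}\delta_N\le\delta_n+F_n^\delta$, so $\delta_N\to0$ a.s.
\e

\subsection{Convergence of $D(S_n|\mathbf Y_n)$}

We can now prove the main result.

\begin{theorem}\label{mainKL}
Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, with $X$ real and $0<\Var(X|Y)<\infty$ a.s. Let $D_n=D(S_n|\mathbf Y_n)$.
\begin{enumerate}
\item $\E D_n\to0$ if and only if $\E D_n<\infty$ for some $n$, and $(M_\delta)$ and $(M_D)$ hold.
\item $D_n\to0$ in probability if and only if $\P(D_n<\infty)>0$ for some $n$, and $(M_\delta)$ and $(M_{D\wedge1})$ hold.
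\item $D_n\to0$ a.s.\ if and only if $\P(D_n<\infty)>0$ for some $n$, and $(S_D)$ holds.
\end{enumerate}
\end{theorem}

\pf Necessity follows from Lemma \ref{nec} and Pinsker's inequality.

For sufficiency, note that $(N)$ and $(M_\delta)$ hold in all three cases, by Lemma \ref{as} in the third. So $\tau_n\to0$ by Theorem \ref{mainL1}. Also, almost surely $D_n<\infty$ for all large $n$. Indeed, among infinitely many disjoint blocks of a suitable fixed length, some block has finite entropy, and (E3) applies.

Let $I_1=[n]$, $I_2$, $I_3$ be the first three consecutive blocks of length $n$, and put
\[
R_n:=\sum_{j=1}^3\Big[\max_{K\subset[8n]\setminus I_j}D(\mu_K;B_{I_j})+\omega\big(\delta(\mu_{I_j})\big)\Big].
\]
Each bracket has the law of $F_n^D+\omega(\delta_n)$. We claim that, for every $a\in\{1,2,3\}$ with $D(\mu_{I_a})<\infty$,
\begin{equation}\label{key}
\max_{4n\le N\le8n}D_N\le R_n+D(\mu_{I_a})\sum_{j\ne a}\delta(\mu_{I_j})\le R_n\big(1+D(\mu_{I_a})\big).
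\end{equation}
Of the two blocks other than $I_a$, let $I_j$ be one with the smaller variance, and let $K=[N]\setminus I_j$. Then $B_K\ge B_{I_j}$ and $I_a\subset K$. By \eqref{R2} and \eqref{R3},
\begin{align*}
D(\mu_K)&\le D(\mu_{K\setminus I_a};B_{I_a})+D(\mu_{I_a})+\omega\big(\delta(\mu_{I_a})\big)<\infty,\\
D_N&\le D(\mu_K;B_{I_j})+\delta(\mu_{I_j})D(\mu_K)+\omega\big(\delta(\mu_{I_j})\big).
\end{align*}
Substituting the first line into the second, and using $\delta\le\min\{1,\omega(\delta)\}$, proves \eqref{key}.

Next, the right side of \eqref{manyeq} increases when summands are added. So Theorem \ref{many}, the Cauchy--Schwarz inequality and $1+7n\E\psi(B_n)\le43$ give
\begin{equation}\label{EF}
\E F_n^\rho\le7n\E g_\rho(B_n)+11\sqrt{43\cdot7n\E g_\delta(B_n)},\qquad\rho\in\{D,D\wedge1\}.
\end{equation}

\emph{Convergence in mean.} Suppose $\E D_{n_0}<\infty$. Then $\E g_D(B_{n_0})\le\E D_{n_0}+4$, by \eqref{loo} and monotonicity if $n_0\ge2$, and by (E4) if $n_0=1$. By \eqref{R2},
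\[
\E D_{n+1}\le\E g_D(B_n)+\E D_n+4,
\]
so $\E D_n<\infty$ for all $n\ge n_0$. Lemma \ref{scale}, \eqref{EF} and $\E\omega(\delta_n)\le\omega(\tau_n)$ give $\E R_n\to0$. Since the blocks are independent, \eqref{key} yields
\[
\E D_N\le\E R_n+2\tau_n\E D_n,\qquad n\ge n_0,\quad4n\le N\le8n.
\]
Taking $N=4n$ shows that $\E D_{2^k}\to0$. The same inequality then gives $\E D_N\to0$.

\emph{Convergence in probability.} Now \eqref{EF} with $\rho=D\wedge1$ shows that $R_n\to0$ in probability. Choose a power of two $n_1$ such that $\P(R_n>1/2)\le1/4$ and $\P(D_n=\infty)<1/2$ for all $n\ge n_1$. Then choose $x\ge1$ such that $\pi_n:=\P(D_n>x)\le1/2$ for $n=n_1$ and $n=2n_1$.

If $R_n\le1/2$ and $D(\mu_{I_a})\le x$ for some $a$, then $D_{4n}\le x$ by \eqref{key}. Hence
\[
\pi_{4n}\le\P(R_n>1/2)+\pi_n^3 .
\]
By induction, $\pi_n\le1/2$ for all powers of two $n\ge n_1$. For these $n$ we get $\pi_{4n}\le o(1)+\pi_n/4$, so $\pi_{2^k}\to0$. For $n=2^k$ and $4n\le N\le8n$, \eqref{key} now gives
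\[
\P(D_N>\eps)\le\pi_n+\P\big(R_n>\eps/(1+x)\big)\to0.
\]

\emph{Almost sure convergence.} By Pinsker's inequality, $(S_D)$ implies $(S_\delta)$. By Lemma \ref{as} and Theorem \ref{mainL1}, both $F_n^D$ and $\delta_n$ are summably small. Hence $R_{2^k}\to0$ a.s. Almost surely, for all large $n$, we have $D_n<\infty$ and $D_{4n}\le R_n(1+D_n)$. It follows that $D_{2^k}\to0$, and then $D_N\to0$ by \eqref{key}.
\e

For integrable $V$, Lemma \ref{as} gives the following corollary. Its first assertion recovers the KL conclusion of Lemma \ref{Ye}. Its second needs no integrability of the conditional entropy.

\begin{corollary}\label{cor1}
Let $V>0$ a.s.\ and $\E V<\infty$. Then $\E D_n\to0$ if and only if $\E D_n<\infty$ for some $n$. Also, $D_n\to0$ a.s.\ if and only if $\P(D_n<\infty)>0$ for some $n$.
\end{corollary}

For scale mixtures, convergence in mean and almost sure convergence have different thresholds.

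\begin{corollary}\label{cor2}
Let $X=\sqrt V\xi$, where $V\in(0,\infty)$ is a function of $Y$, and $\xi$ is independent of $Y$ with mean $0$, variance $1$ and $0<D(\xi)<\infty$. Then $\E D_n\to0$ if and only if $\P(V>t)=o(\psi(t))$, while $D_n\to0$ a.s.\ if and only if $\E V<\infty$.
\end{corollary}

\pf Let $\lambda$ be the law of $\xi$. Then $\rho(\mu_Y;t)=\rho(\lambda;t/V)$, and $\rho(\lambda;1)>0$ because $\lambda$ is not Gaussian. So $(M_\delta)$ forces $\P(V>t)=o(\psi(t))$. Conversely, given $\eps>0$, Lemma \ref{small} provides $s\ge1$ such that
\[
g_\delta(t)+g_D(t)\le\eps\psi(t)+(1+D(\lambda))\P(V>t/s).
\]
Under the tail condition the last term is $o(\psi(t))$, since $\psi(t/s)\le s\psi(t)$.

Similarly, $(S_D)$ forces $\sum_n\P(V>b_n)<\infty$, and so $\E[V/m(V)]<\infty$. If $\E V=\infty$, the proof of \eqref{Tsmall} with $T=V$ would give $\psi=o(\psi)$, which is impossible. The converse follows from Corollary \ref{cor1}.
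\e

For heavier tails, it is necessary and sufficient that the large summands be nearly Gaussian in the weak sense. They may even be discrete.

\begin{corollary}\label{cor3}
Let $0<V<\infty$ a.s., and let $\P(V>t)$ be regularly varying with index $-\alpha$, where $0<\alpha<1$. Let $\Delta(Y)$ be the Kolmogorov distance between $\mu_Y$ and $\gamma_V$. Then $\E D_n\to0$ if and only if $\E D_n<\infty$ for some $n$ and
\[
\E[\Delta(Y)\,|\,V>t]\to0,\qquad t\to\infty .
\]
\end{corollary}

\pf Consider centered laws $\lambda_j$ of variance $1$. If $\delta(\lambda_j;1)\to0$, then characteristic functions show that $\lambda_j\to\gamma_1$ weakly, hence in Kolmogorov distance. Conversely, weak convergence to $\gamma_1$ implies $\delta(\lambda_j;s)+D(\lambda_j;s)\to0$ for every $s>0$, by Scheff\'e's lemma and \eqref{R4}.

By Karamata's theorem, $\psi(t)\sim\P(V>t)/(1-\alpha)$. Since $\delta(\mu_Y;V)\le\delta(\mu_Y;t)$ on $\{V>t\}$, condition $(M_\delta)$ implies the stated limit.

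Conversely, assume that limit and fix $L>1$. We split $g_\delta(t)+g_D(t)$ according to the size of $V$. On $\{t/L<V\le Lt\}$ the integrand is at most $\delta(\mu_Y;V/L)+D(\mu_Y;V/L)$. This is bounded, and tends to $0$ in probability given $V>t/L$, so this range contributes $o(\psi(t))$. By Lemma \ref{small}, the range $V\le t/L$ contributes at most $2m(t/L)/t\sim2L^{\alpha-1}\psi(t)$. By \eqref{trivial} and Karamata's theorem, the range $V>Lt$ contributes at most
\[
C\,\E[(V/t)^{\alpha/2};V>Lt]\le C'L^{-\alpha/2}\psi(t)
\]
for large $t$, where $C,C'$ depend only on $\alpha$. Letting $L\to\infty$ proves $(M_\delta)$ and $(M_D)$.
\e

\begin{remark}
The summands in Corollary \ref{cor3} are not asymptotically negligible. By Lemma \ref{scale}, one of them carries more than half of $B_n$ with probability at least $\frac n2\P(V>b_{2n})$, which tends to $(1-\alpha)/4$.
\end{remark}

\begin{remark}
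Our theorems concern real $X$ and give no rates. We do not treat convergence of the conditional densities in the $L^2$ or $L^\infty$ norm.
\end{remark}

\appendix

\section{Proofs of Lemmas \ref{small} and \ref{feller}}\label{appA}

If $\xi,\xi'$ are independent with a compactly supported law $\lambda$, a Gaussian integration gives
\begin{equation}\label{chi}
\KL(\lambda*\gamma_s\|\gamma_s)\le\chi^2(\lambda*\gamma_s\|\gamma_s)=\E e^{\xi\xi'/s}-1=\sum_{k\ge1}\frac{(\E\xi^k)^2}{k!\,s^k}.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{small}.} By scaling, take $t=1$ and $v=v(\mu)\le1/2$. Taylor's formula gives
\[
\big\|\phi(\cdot-x)-\phi+x\phi'-\tfrac12x^2\phi''\big\|_1\le C\min\{x^2,|x|^3\}.
\]
The moments of $\mu-\gamma_v$ of orders $0,1,2$ vanish, so $\delta(\mu;1)\le C[\ell(\mu;1)+v^{3/2}]$.

Let $\lambda$ be $\mu$ conditioned on $[-1,1]$, a set of $\mu$-measure at least $1/2$. Every moment of $\lambda$ of order $k\ge1$ is at most $2v$ in absolute value; for $k=1$ this uses that $\mu$ is centered. By (E1), convexity of KL-divergence and \eqref{chi},
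\[
D(\mu;1)\le\KL(\lambda*\gamma_1\|\gamma_1)+\int_{|x|>1}\frac{x^2}2\,d\mu\le7v^2+\ell(\mu;1).
\]
This proves the first assertion. The bound $2v(\mu)$ follows from \eqref{T4} and \eqref{trivial}. The limit follows because $t\ell(\mu;t)\to0$ by dominated convergence.
\e

\noindent\textbf{Proof of Lemma \ref{feller}.} Take $t=1$. Put $f_j=\int e^{ix}d\mu_j$, $Q=\sum_jq(\mu_j;1)$ and $\delta=\delta(\mu_1*\dots*\mu_k)$. We have $|f_j-1|\le v(\mu_j)/2$ and $|e^{f_j-1}|\le1$. Hence
\[
\Big|\prod_jf_j-\prod_je^{f_j-1}\Big|\le\sum_j|f_j-1|^2\le B^2/4 .
\]
Also $|\prod_jf_j-e^{-B/2}|\le2\delta$ and $|\prod_je^{f_j-1}|=e^{Q-B/2}$. Therefore
\[
Q\le e^Q-1\le e^{1/2}(2\delta+B^2/4)\le4\delta+B^2 .
\]
\e

\section{Both Terms in \eqref{intro} Are Needed}\label{appB}

\begin{lemma}
There is a pair with $D_1\le1/2$ a.s.\ for which $(M_\delta)$ holds and $(M_{D\wedge1})$ fails. Thus $\delta_n\to0$ in probability, but $D_n$ does not tend to $0$ in probability.
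\end{lemma}

\pf Let $\P(Y>y)=2/\ln y$ for $y\ge e^2$, and let $\mu_y=\eta\gamma_1+(1-\eta)\gamma_y$ with $\eta=1/\ln y$. Then $Y/2\le V\le Y$ and $\psi(t)\sim2/\ln t$. Since $\delta(\mu_y)\to0$ as $y\to\infty$ and $t\psi(t)\to\infty$, \eqref{T4} gives $(M_\delta)$. By (E2), for $t\ge0$,
\[
\tfrac12\ln(1-\eta)-H(\eta)\le D(\mu_y*\gamma_t)-\frac\eta2\ln\frac{y+t}{1+t}\le0 .
\]
So $D_1\le1/2$. Moreover, as $t\to\infty$, we have $D(\mu_Y;t)\ge1/4-o(1)$ on the event $\{Y>t^2\}$. This event has probability $1/\ln t$, so $(M_{D\wedge1})$ fails.
\e

\begin{lemma}
There is a pair with $\E D_1\le1$ for which $(M_D)$ holds and $(M_\delta)$ fails. Thus even $\delta_n$ does not tend to $0$ in probability.
\end{lemma}

\pf Let $\lambda_p$ put mass $p/2$ at each of $\pm1$ and mass $1-p$ at $0$, where $0<p\le1/10$. Comparing characteristic functions at the point $1$ gives
\[
2\delta(\lambda_p;1)\ge e^{-1/2}\big(1-p+p\cos1-e^{-p/2}\big)\ge e^{-1/2}p/40 .
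\]
Put $\Phi_p(s)=(s/p)D(\lambda_p;s)$. By \eqref{trivial}, $\Phi_p\le1/2$, and $\Phi_p(s)\to0$ as $s\to0$. By \eqref{chi}, $\Phi_p(s)\le ps(\cosh(1/s)-1)$, and this bound decreases in $s$.

Starting from $s_1=1$, we can therefore choose in turn $p_j$ and $s_{j+1}\in(0,s_j)$ such that $\Phi_{p_j}\le2^{-j}$ outside $(s_{j+1},s_j)$. These intervals are disjoint, so
\[
\Psi_k:=\frac1k\sum_{j\le k}\Phi_{p_j}\le\frac3{2k}.
\]
Choose $1=a_0<a_1<\cdots$, increasing to infinity so fast that, for all $k\ge1$,
\[
a_{k-1}^2\sum_{j\le k}\frac{2^k}{kp_ja_k^2}\le2^{-k},\qquad2^k\Psi_k(t/a_k^2)\le2^{-k}\quad\text{for }t\le a_{k-1}^2 .
\]
For $1\le j\le k$, let $Y=(k,j)$ with probability $2^k/(kp_ja_k^2)$, and in that case let $X^0/a_k$ have law $\lambda_{p_j}$. With the remaining probability let $Y=0$ and $X^0=0$. Put $X=X^0+G$, with $G$ an independent standard Gaussian variable.

The states with first coordinate $k$ contribute $2^k$ to $\E\Var(X^0|Y)$, and
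\[
tg_D(t)\le t\,\E D(X^0+\sqrt t\,G\,|\,Y)=\sum_{l\ge1}2^l\Psi_l(t/a_l^2).
\]
At $t=1$ the equality gives $\E D_1\le1$. For $k\ge2$ and $a_{k-1}^2\le t\le a_k^2$, the sum is $O(2^k/k)$, while $m(t)\ge2^{k-1}$. Hence $(M_D)$ holds.

At $t=a_k^2-1$, on the other hand, the lower bound for $\delta(\lambda_p;1)$ gives $a_k^2g_\delta(t)\ge e^{-1/2}2^k/80$, while $m(t)\le2^{k+1}+2$. Hence $(M_\delta)$ fails.
\e

\begin{thebibliography}{99}
\bibitem{Barron} A. R. Barron, Entropy and the central limit theorem, \emph{Ann. Probab.} 14 (1986), 336--342.
\bibitem{BM} S. G. Bobkov and A. Marsiglietti, Entropic CLT for smoothed convolutions and associated entropy bounds, arXiv:1903.03666 (2019).
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{Erickson} K. B. Erickson, The strong law of large numbers when the mean is undefined, \emph{Trans. Amer. Math. Soc.} 185 (1973), 371--381.
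\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{GGA} H. Ghourchian, A. Gohari and A. Amini, Existence and continuity of differential entropy for a class of distributions, \emph{IEEE Commun. Lett.} 21 (2017), 1469--1472.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.
\bibitem{KM} I. Kontoyiannis and M. Madiman, Sumset and inverse sumset inequalities for differential entropy and mutual information, \emph{IEEE Trans. Inform. Theory} 60 (2014), 4503--4514.
\bibitem{MYYZ} Z.-M. Ma, L.-Q. Yao, S. Yuan and H.-Z. Zhang, Entropic conditional central limit theorem and Hadamard compression, \emph{Ann. Appl. Probab.} 36 (2026), 2680--2720; arXiv:2401.11383.
\bibitem{Prok} Yu. V. Prokhorov, A local theorem for densities, \emph{Dokl. Akad. Nauk SSSR} 83 (1952), 797--800.
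\bibitem{Spitzer} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
\bibitem{YL} L.-Q. Yao and S.-H. Liu, New upper bounds for KL-divergence based on integral norms, arXiv:2409.00934 (2024).
\bibitem{YYYW} T. Ye, L.-Q. Yao, S. Yuan and G. Wang, A finite-entropy criterion for the entropic conditional central limit theorem, arXiv:2608.30579 (2026).
\bibitem{ZE} R. Zamir and U. Erez, A Gaussian input is not too bad, \emph{IEEE Trans. Inform. Theory} 50 (2004), 1362--1367.
\bibitem{Zol} V. M. Zolotarev, \emph{Modern Theory of Summation of Random Variables}, VSP, 1997.
\end{thebibliography}

\end{document}
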